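# Learning Pretraining Mixtures from the Losses of Public Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing pretraining data requires knowing how a data mixture affects a model's losses. This relationship is normally measured by training models, and the work that introduced perplexity correlations asserts that public models cannot reveal it, because their mixtures are hidden. We give conditions under which they do reveal it. We assume that each public model minimizes the loss of its hidden mixture over a common, otherwise arbitrary set of loss vectors. Losses are seen up to an unconfounded shift shared by all domains, and the mean-centered losses follow an unknown, well-conditioned log-concave law of rank $r$. Two polynomial regressions on $r^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ public models then yield, for a random target from the population, an admissible mixture for which the target has expected relative regret at most $\varepsilon$. Regret is measured against all attainable models within the typical distance between public models, including models never observed. For $r^{-1/2}\le\varepsilon\le c$, we show that $r^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ models are necessary, even for a learner that also trains its own models on adaptively chosen mixtures before seeing the target.

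## 1 Introduction

The data mixture is among the most consequential choices in pretraining, and among the most expensive to study. Datamodels and data mixing laws estimate its effect by training many models on known mixtures (Ilyas et al., 2022; Liu et al., 2024; Ye et al., 2024).

Thrush, Potts and Hashimoto (2024) asked whether public models could replace these training runs. They relate per-domain losses to benchmark error through a single-index model with weights $\theta^*$. Data selection needs a second link, from mixtures to losses, and they state that this link cannot be learned from models whose mixtures are unknown. They work around it by training on $\theta^*$ itself. Their justification applies when $\theta^*$ is an admissible mixture, so it does not cover negative weights or binding limits on data repetition.

Can the missing link be learned after all? We study the task that they set aside, which is to find a mixture that produces a given profile of losses. As in their Proposition 1, training minimizes the mixture's loss over a set of attainable loss vectors. Public models then lie on the frontier of this set, and each hidden mixture is a slope of the frontier.

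Estimating these slopes is the difficulty. The frontier may have exponentially many faces. We see it only at passively sampled points from an unknown law, and in high dimension no two of these points are close. Under the assumptions of Section 3, we prove the following.

- **Observation suffices.** At any fixed relative accuracy, polynomially many public models give a mixture for which a random target is nearly optimal among nearby attainable models (Theorem 1). The attainable set needs no smoothness or parametric form, and neither the mixtures nor their distribution is known.
- **Training in advance barely helps in the worst case.** With $r^k$ public models and $C\le k\le c\sqrt r$, the optimal relative regret is $1/k$ up to powers of $\log k$. This remains true if the learner also gets $r^k$ adaptive training runs before seeing the target (Theorem 2).
- **The mixture can beat every observed model.** Suppose the frontier is also strongly convex and the profiles are isotropic Gaussian. For most benchmark directions, the retrained model gains order $\sqrt r$ standard deviations. The best of $N$ public models gains at most $\sqrt{2\log N}$ on average (Corollary 2).

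## 2 Related Work

Observational data selection scores text by the association between loss and benchmark performance (Thrush et al., 2024; Shum et al., 2025). It does not estimate how training responds to data. Mixing laws estimate this response from runs with known mixtures. The capacity allocation model of Dai and Zheng (2026) is an instance of the training model used here. Kishino et al. (2026) share our goal of steering a model toward target log-likelihoods, which they pursue while training a base model. Hidden mixtures have also been inferred from tokenizers, generated text and weights (Hayase et al., 2024; Luo et al., 2026; Huang et al., 2026). We use only the loss matrix.

Reading hidden preferences from the slope of an observed frontier is a classical idea in hedonic economics (Rosen, 1974; Bajari and Benkard, 2005). Dong and Zeng (2018) study a parametric version in inverse optimization. Averaging subgradients to get an approximate subgradient is standard (Hiriart-Urruty and Lemaréchal, 1993), and Lee et al. (2018) compute approximate subgradients from function values at chosen nearby points. We know of no earlier polynomial bound for an arbitrary frontier under passive sampling.

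Our analysis uses polynomial approximation under log-concave laws (Bizeul and Klartag, 2025). The Gaussian rate for strongly log-concave laws was announced by Bizeul and Klartag, and the sharp constant appears in arXiv:2612.44755. Its heat-flow proof builds on Klartag and Putterman (2023); see Chandrasekaran et al. (2026) and Baliga (2026). Lemma 3 is this known result, reproved for completeness. Baliga also approximates the score of a noised law by polynomials. Our Lemma 4, which we believe is new, treats the denoiser of an arbitrary square-integrable function. Baliga uses Gaussian fields for lower bounds with passive samples, whereas our lower bound allows exact adaptive queries.

## 3 Problem Setting

There are $D$ domains. For a loss vector $x\in\mathbb R^D$, let $\bar x$ be its mean coordinate, and call $x^\circ=x-\bar x\mathbf 1$ its *profile*. The admissible mixtures form a known closed convex subset $\mathcal C$ of the simplex, such as the mixtures that repeat no data.

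**(A1) Training.** There is an unknown closed set $\mathcal X\subset\mathbb R^D$. A public model is a random pair $(p,x)$ with $p\in\mathcal C$ and $x\in\arg\min_{x'\in\mathcal X}\langle p,x'\rangle$.

**(A2) Profiles.** We have $x^\circ=\mu-Aw$, where $A\in\mathbb R^{D\times r}$ is injective and $r\ge2$. The vector $w$ has density $e^{-V}$, with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. Only $\kappa$ is known.

Set $\Sigma=\operatorname{Cov}(x^\circ)$, $\|q\|_\Sigma^2=q^\top\Sigma q$, and $\sigma^2=\mathbb E\|p-\mathbb Ep\|_\Sigma^2$.

**(A3) Observations.** We see $N$ independent copies of $x+\xi\mathbf 1$. The shift $\xi$ represents overall model quality, and satisfies $\mathbb E[\xi\mid x^\circ]=0$ and $\mathbb E\xi^2\le B^2\sigma^2$.

Thrush et al. assume standard Gaussian losses. Assumption (A2) concerns only the profile, and it includes Gaussians with any covariance of rank at least two. For example, with disjoint domains and unlimited capacity, $x_j$ is a constant minus $\log p_j$. Logistic-normal mixtures then satisfy (A1) and (A2).

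**The task.** Given the profile of a fresh public model $x$, we must output a mixture $q\in\mathcal C$ for which $x$ is nearly optimal. Let $d(x,x')=|\Sigma^{-1/2}(x^\circ-x'^\circ)|$, taken to be infinite if the difference lies outside the range of $\Sigma$. Define
$$\operatorname{Reg}_R(q,x)=\sup\{\langle q,x-x'\rangle:\ x'\in\mathcal X,\ d(x,x')\le R\}.$$

An independent public model $(p',x')$ satisfies $\mathbb E\,d(x,x')^2=2r$, so $R\asymp\sqrt r$ is the scale of the population. Using its mixture for our target costs
$$\mathbb E\operatorname{Reg}_\infty(p',x)=\mathbb E\langle p',x-x'\rangle\le\sigma\sqrt r$$
by Cauchy–Schwarz. *Relative regret* means regret at radius $\sqrt r$ divided by $\sigma\sqrt r$. If weights are capped at $K/D$ and $\Sigma\preceq I$, this unit is at most $\sqrt K$.

**Proposition 1.** *Under (A1) and (A2), there is a convex Lipschitz function $F:\mathbb R^r\to\mathbb R$ such that, almost surely, $\bar x=F(w)$ and $A^\top p=\nabla F(w)$. Every $x'\in\mathcal X$ with profile $\mu-Aw'$ satisfies $\bar x'\ge F(w')$.*

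*Proof.* Let $L(q)=\inf_{x'\in\mathcal X}\langle q,x'\rangle$ and
$$F(w)=\sup_{q\in\mathcal C}\{L(q)-\langle q,\mu\rangle+\langle A^\top q,w\rangle\}.$$
For $x'$ as in the statement, $L(q)\le\langle q,x'\rangle=\bar x'+\langle q,\mu\rangle-\langle A^\top q,w'\rangle$. Hence $F(w')\le\bar x'$. For a public model, $q=p$ attains equality, so $F(w)=\bar x$ and $A^\top p\in\partial F(w)$. The function $F$ is a supremum of affine functions with bounded slopes and is finite somewhere. It is therefore convex, Lipschitz, and differentiable almost everywhere. ∎

We call $F$ the *frontier*. The proposition holds in any affine coordinates on the space of profiles.

## 4 Methods

### 4.1 Algorithm

**Fitting the frontier.** We whiten the profiles to obtain coordinates $w$. We then regress each model's mean loss on the polynomials of degree at most $k$ in $w$, obtaining $\hat G$.

**Averaging its slopes.** The gradient $\nabla\hat G$ can be far from $\nabla F$, which may jump from face to face. We therefore add Gaussian noise of variance $t$ to $w$, and regress $\nabla\hat G(w)$ on polynomials in the noisy profile $z$. This estimates the average slope over models that could have produced $z$.

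**Selecting a mixture.** Given a target, we add noise to its profile, evaluate the second regression, and return the admissible mixture with the closest slope. Appendix A lists the steps.

### 4.2 Theory

#### 4.2.1 Learning without the mixtures

**Theorem 1.** *Assume (A1)–(A3). There are $C$ and $k_0$, depending only on $\kappa$, with the following property. Let*
$$k\ge k_0,\qquad N\ge(1+B)^4r^{Ck},\qquad \varepsilon=\frac{C\log^2k}{k}.$$
*With probability at least $0.99$ over the fitting stage, the following holds. For a fresh target $x$, the output $\hat p\in\mathcal C$ can be coupled with a random mixture $m\in\mathcal C$ such that*
$$\mathbb E\operatorname{Reg}_\infty(m,x)\le\varepsilon\sigma\sqrt r,\qquad \mathbb E\|\hat p-m\|_\Sigma^2\le\varepsilon^2\sigma^2 .$$
*Consequently, for every $R>0$,*
$$\mathbb E\operatorname{Reg}_R(\hat p,x)\le\varepsilon\sigma(\sqrt r+R).$$

The proof is in Appendix B. The sample size depends on the rank $r$ and not on $D$. The computation is polynomial in $N$ and $D$, apart from one convex projection per target.

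The mixture in the theorem is $m=\mathbb E[p\mid z]$. It is admissible because $\mathcal C$ is convex, and its regret is linear in $t$ however rough the frontier is. To estimate it, we show that conditioning on $z$ nearly commutes with differentiation and removes the residual of the first regression.

The remaining step is to show that the second regression can represent a conditional expectation. The usual approximation bound gives error $1/\sqrt{kt}$, which would force $k\approx\varepsilon^{-3}$. We improve the error to $O(t+e^{-ckt})$ by comparing the heat flow with its time reversal.

#### 4.2.2 What training runs can add

A *training run* takes a mixture $q$ and returns the exact loss vector of a minimizer of $\langle q,\cdot\rangle$ over $\mathcal X$. Ties are broken by the instance.

**Theorem 2.** *There are absolute constants $c,k_1>0$ such that the following holds for $k_1\le k\le\sqrt r$. Let $D=r+1$ and let $\mathcal C$ be the simplex. Consider any randomized learner that observes $n\le r^{k/10}$ public models and makes $n$ adaptive training runs, then receives the target profile and outputs $\hat p$. There is an instance of (A1)–(A3) with $\kappa=B=1$ on which*
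$$\mathbb P\Big(\operatorname{Reg}_{\sqrt r}(\hat p,x)\ge\frac{c\,\sigma\sqrt r}{k\log k}\Big)\ge\frac1{10}.$$

The proof is in Appendix D. In this range, and for fixed $\kappa$ and $B\ge1$, training runs improve the worst-case relative regret by a factor of at most $O(\log^3k)$. The runs must precede the target, as they do when one fits a mixing law. A learner that trains after seeing the target can search locally, and the theorem does not apply to it.

## 5 Results

We give three consequences, proved in Appendix C. Here $w$ is normalized to have mean zero and identity covariance, and constants depend only on $\kappa$. The corollaries hold under the assumptions and on the success event of Theorem 1.

### 5.1 Recovering hidden mixtures

On a rough frontier, very different mixtures can produce almost the same model. On a smooth frontier, we recover the mixture that was actually used.

**Corollary 1.** *If $\nabla F$ is Lipschitz and $\mathbb E\|\nabla^2F\|_{\mathrm F}^2\le H^2\sigma^2$, then the target's own mixture $p$ satisfies*
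$$\mathbb E\|\hat p-p\|_\Sigma^2\le C\varepsilon(\varepsilon+H^2)\sigma^2 .$$

### 5.2 Retraining and data selection

**Corollary 2.** *Suppose that $r=D-1$, that $F$ is $(\lambda\sigma/\sqrt r)$-strongly convex on $\{|w|\le3\sqrt r\}$ with $\sigma>0$, and that $\varepsilon<\lambda/400$.*

*(a) With probability at least $0.99-C/r$, training on $\hat p$ has a unique minimizer $x^+$, and $d(x,x^+)\le20\sqrt{\varepsilon r/\lambda}$.*

*(b) Suppose also that profiles are Gaussian, with known mean $\mu$ and identity covariance on $\mathbf 1^\perp$. Let the benchmark weights $\theta^*$ be uniform on the unit sphere of $\mathbf 1^\perp$, independent of the sample and given to the learner. Use the target profile $\mu-|\zeta|\theta^*$, with an independent $\zeta\sim\mathcal N(0,I_r)$. With probability at least $0.99-C/r$,*
$$\langle\theta^*,x^+\rangle\le\langle\theta^*,\mu\rangle-\big(0.99-20\sqrt{\varepsilon/\lambda}\big)\sqrt r .$$

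In the single-index model, benchmark error increases with $\langle\theta^*,x\rangle$. Among public models this index is Gaussian with variance one, so the best of $N$ gains at most $\sqrt{2\log N}$ on average. For fixed $\lambda$ and $B$, polynomially many models thus give a gain of order $\sqrt r$, while the best of them has gain $O(\sqrt{\log r})$. The selected mixture is admissible even though $\theta^*$ has negative entries.

### 5.3 Simple frontiers

Theorem 1 pays for the worst frontier. When a smooth function predicts the mean loss well, its gradient is already enough.

**Proposition 2.** *Assume (A1) and (A2). Let $G$ be any polynomial with $\operatorname{Var}(F-G)\le\delta^2\sigma^2$ and $\mathbb E\|\nabla^2G\|_{\mathrm F}^2\le H^2\sigma^2$, where $0<\delta\le1$. If $\hat p$ minimizes $|A^\top q-\nabla G(w)|$ over $q\in\mathcal C$, then*
$$\mathbb E\operatorname{Reg}_R(\hat p,x)\le C(1+H)\sqrt\delta\,\sigma(\sqrt r+R).$$

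Under (A3), the mean squared prediction error of $G$ bounds $\operatorname{Var}(F-G)$ from above, and it can be estimated on held-out models.

## 6 Conclusion

Hidden training data does not by itself prevent learning how mixtures determine losses. Under (A1)–(A3), the loss matrix suffices to find mixtures for typical target profiles, with nearly the worst-case accuracy of a learner that trains its own models in advance.

The guarantee is an average over targets, and its worst-case sample size is far above the 90 models used by Thrush et al. It also requires one attainable set, shared up to a shift, which is most plausible for models of similar size. Allowing attainable sets of different shapes remains open, as does closing the $\log^3k$ gap.

## A Main Algorithm

Set $t=64\kappa(\log k)/k$ and split the sample into thirds. All vectors $\zeta_i,\zeta$ below are independent $\mathcal N(0,I_r)$.

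1. On the first third, compute the mean $\mu$ and covariance $\hat\Sigma$ of the profiles. Factor $\hat\Sigma=AA^\top$ with $A$ injective. From now on, write profiles as $\mu-Aw$.
2. On the second third, fit the observed mean loss by a least-squares polynomial $\hat G(w)$ of degree at most $k$.
3. On the last third, set $z_i=w_i+\sqrt t\,\zeta_i$. Fit $\nabla\hat G(w_i)$ by a least-squares polynomial map $\hat u(z_i)$ of degree at most $k$.
4. For a target $w$, set $z=w+\sqrt t\,\zeta$ and return $\hat p\in\arg\min_{q\in\mathcal C}|A^\top q-\hat u(z)|$.

## B Upper Bound

Let $W$ have density $\nu=e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ and $\alpha>0$. Let $W_t$ be $W$ plus an independent Brownian motion at time $t$, and let $\nu_t=e^{-V_t}$ be its density. Write $\|\cdot\|_t$ for the norm of $L^2(\nu_t)$, and $\Pi_k^t$ for the projection onto polynomials of degree at most $k$. We omit $t$ when it is zero. Operators act coordinatewise on vectors.

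For $s\le t$, define
$$Q_{s,t}f(z)=\mathbb E[f(W_s)\mid W_t=z],\qquad Q_t=Q_{0,t},\qquad P_tf(w)=\mathbb Ef(w+\sqrt t\,\zeta).$$
The operator $Q_{s,t}:L^2(\nu_s)\to L^2(\nu_t)$ is a contraction with adjoint $P_{t-s}$, and $Q_t=Q_{s,t}Q_s$.

Given $W_t=z$, the vector $W$ has potential $V(w)+|w-z|^2/(2t)$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}(f(W)\mid z)\le t\,\mathbb E[|\nabla f(W)|^2\mid z].\tag{1}$$
Together with the Cramér–Rao inequality, it also places the spectrum of $\operatorname{Cov}(W\mid z)$ between $(\beta+1/t)^{-1}$ and $(\alpha+1/t)^{-1}$. Differentiating the Gaussian kernel gives $\nabla^2V_t=I/t-\operatorname{Cov}(W\mid z)/t^2$ and the identity in
$$\mathbb E[W\mid z]=z-t\nabla V_t(z),\qquad \frac{\alpha}{1+\alpha t}I\preceq\nabla^2V_t\preceq\beta I.\tag{2}$$
Thus every statement about $Q_t$ applies to $Q_{s,s+t}$, with $\alpha$ replaced by $\alpha/(1+\alpha s)$.

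### B.1 Lemma 1

**Lemma 1.** *Let $(p,x)$ be a public model with profile $\mu-AW$. Put $S=A^\top p$ and $m=\mathbb E[p\mid W_t]$. Then $m\in\mathcal C$, $A^\top m=Q_t\nabla F(W_t)$, and*
$$\mathbb E\operatorname{Reg}_\infty(m,x)\le t\sqrt{\beta r}\,\big(\mathbb E|S-\mathbb ES|^2\big)^{1/2}.$$

*Proof.* The first two claims follow from convexity of $\mathcal C$ and Proposition 1. Integrate the inequality $\langle p,x'\rangle\ge\langle p,x\rangle$ against the conditional law of $(p,x)$ given $W_t$. This gives $\langle m,x'\rangle\ge\mathbb E[\langle p,x\rangle\mid W_t]$ for all $x'\in\mathcal X$ simultaneously. Since $m-p$ has mean zero and is orthogonal to $\mathbf 1$,
$$\mathbb E\operatorname{Reg}_\infty(m,x)\le\mathbb E\langle m-p,x\rangle=\mathbb E\langle S-\mathbb E[S\mid W_t],W\rangle=\mathbb E\langle S,W-\mathbb E[W\mid W_t]\rangle .$$
The noise $W_t-W$ is centered and independent of $S$, and $\mathbb E\nabla V_t(W_t)=0$. By (2), the last expression equals $t\,\mathbb E\langle S-\mathbb ES,\nabla V_t(W_t)\rangle$. Apply Cauchy–Schwarz and $\mathbb E|\nabla V_t|^2=\mathbb E\Delta V_t\le\beta r$. ∎

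### B.2 Lemma 2

**Lemma 2.** *Let $f$ be the sum of a Lipschitz function and a polynomial.*

*(a) $\|\nabla Q_tf\|_t\le\min\{\|f\|/\sqrt t,\ \|\nabla f\|\}$. The first bound holds for every $f\in L^2(\nu)$.*

*(b) $\|Q_t\nabla f-\nabla Q_tf\|_t\le\beta t\|\nabla f\|$.*

*(c) If $f$ is a polynomial of degree at most $k$, then $\|\nabla f\|^2\le\beta k\|f\|^2$.*

*Proof.* (a) We have $\nabla Q_tf(z)=\operatorname{Cov}(f(W),W\mid z)/t$. Since $\operatorname{Cov}(W\mid z)\preceq tI$, its squared length is at most $\operatorname{Var}(f\mid z)/t$. Integrate this directly for the first bound, and after applying (1) for the second.

(b) Integration by parts under the conditional law gives
$$Q_t\nabla f(z)=\operatorname{Cov}\big(f,\ \nabla V+(W-z)/t\mid z\big).$$
The difference in question is therefore $\operatorname{Cov}(f,\nabla V\mid z)$. By (1), $\operatorname{Var}(\langle e,\nabla V\rangle\mid z)\le t\beta^2$ for every unit vector $e$. Applying (1) also to $f$ bounds the squared length of the difference by $\beta^2t^2\,\mathbb E[|\nabla f|^2\mid z]$.

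(c) We use induction on $k$, the case $k=0$ being trivial. Let $\mathcal L=-\Delta+\langle\nabla V,\nabla\rangle$. Bochner's identity and the induction hypothesis for each $\partial_jf$ give
$$\|\mathcal Lf\|^2=\|\nabla^2f\|^2+\mathbb E\langle\nabla f,\nabla^2V\,\nabla f\rangle\le\beta k\|\nabla f\|^2.$$
Hence $\|\nabla f\|^2=\langle f,\mathcal Lf\rangle\le\sqrt{\beta k}\,\|f\|\|\nabla f\|$. ∎

### B.3 Lemma 3

The next two lemmas move all the spaces $L^2(\nu_s)$ to a single space, using the flow of Kim and Milman (2012). For $s>0$, let
$$\partial_s\Phi_s=\tfrac12\nabla V_s(\Phi_s),\qquad\Phi_1=\mathrm{id}.$$
By (2), each $\Phi_s$ is a diffeomorphism. It pushes $\nu_1$ to $\nu_s$, because $\partial_s\nu_s=-\operatorname{div}(\nu_s\nabla V_s/2)$. Define
$$\mathcal E_s(h,h')=\int\big\langle(D\Phi_s)^{-\top}\nabla h,\ (D\Phi_s)^{-\top}\nabla h'\big\rangle\,d\nu_1,\qquad\mathcal E_s(h)=\mathcal E_s(h,h).$$
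This is the Dirichlet form of $\nu_s$ pulled back by $\Phi_s$. Let $\mathcal L_s$ be the pullback of $-\Delta+\langle\nabla V_s,\nabla\rangle$, so that $\mathcal E_s(h,h')=\langle\mathcal L_sh,h'\rangle_1$. Since $\partial_s(D\Phi_s)^{-\top}=-\frac12\nabla^2V_s(\Phi_s)(D\Phi_s)^{-\top}$, (2) gives, for fixed $h$,
$$-\beta\,\mathcal E_s(h)\le\partial_s\mathcal E_s(h)\le-\frac\alpha{1+\alpha s}\,\mathcal E_s(h).\tag{3}$$

Fix $t\ge0$ and $b\in C_c^\infty$. For $s>t$, the function $f=Q_{t,s}b$ solves $\partial_sf=\frac12\Delta f-\langle\nabla V_s,\nabla f\rangle$, because $f\nu_s$ and $\nu_s$ both solve the heat equation. For $0<s<t$, the function $f=P_{t-s}b$ solves $\partial_sf=-\frac12\Delta f$. Composing with $\Phi_s$ adds $\frac12\langle\nabla V_s,\nabla f\rangle$ to each derivative. Thus $u_s=(Q_{t,s}b)\circ\Phi_s$ and $v_s=(P_{t-s}b)\circ\Phi_s$ satisfy
$$\partial_su_s=-\tfrac12\mathcal L_su_s,\qquad\partial_sv_s=\tfrac12\mathcal L_sv_s.\tag{4}$$

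All spatial derivatives of $P_{t-s}b$ and $Q_{t,s}b$ are bounded, locally uniformly in $s\ne t$. For the latter, they are multiples of joint cumulants of $b$ and the coordinates under a uniformly strongly log-concave law. Time derivatives therefore grow at most linearly in space, which justifies the differentiations and integrations by parts below. Continuity at $s=t$ follows from the uniform continuity of $b$.

**Lemma 3** (known; see Section 2). *If $b\in L^2(\nu)$ and $\Pi_kb=0$, then*
$$\|Q_tb\|_t^2\le(1+\alpha t)^{-(k+1)}\|b\|^2 .$$
*Moreover, every Lipschitz $f$ satisfies $\|f-\Pi_kf\|\le5\|\nabla f\|/\sqrt{\alpha(k+1)}$.*

*Proof.* First take any nonzero $b\in C_c^\infty$, and let $u_s=(Q_sb)\circ\Phi_s$. Put $n(s)=\|Q_sb\|_s^2$ and $E(s)=\mathcal E_s(u_s)$. Gaussian convolution is injective, so $n>0$. By (3), (4) and Cauchy–Schwarz,
$$n'=-E,\qquad E'\le-\|\mathcal L_su_s\|_1^2-\frac{\alpha E}{1+\alpha s}\le-\frac{E^2}{n}-\frac{\alpha E}{1+\alpha s}.$$
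So $(1+\alpha s)E/n$ is nonincreasing, which means that $\log n$ is convex in $\log(1+\alpha s)$. For $T>t$ we obtain
$$n(t)\le n(0)^{1-\vartheta}n(T)^\vartheta,\qquad\vartheta=\frac{\log(1+\alpha t)}{\log(1+\alpha T)}.\tag{5}$$
By density, (5) holds for all $b\in L^2(\nu)$.

Now suppose $\Pi_kb=0$. With $\eta=T^{-1/2}\le1$ and $y=\eta z$,
$$Q_Tb(z)=\frac{\mathbb E\big[b(W)\,e^{\eta\langle y,W\rangle-\eta^2|W|^2/2}\big]}{\mathbb E\,e^{\eta\langle y,W\rangle-\eta^2|W|^2/2}}.$$
In this paragraph, constants may depend on everything except $T$ and $y$. Expand the exponential in the numerator in $\eta$. The coefficients up to order $k$ are polynomials in $W$ of degree at most $k$, so they contribute zero. By Taylor's theorem, Cauchy–Schwarz and the Gaussian tails of $W$, the numerator is at most $C\eta^{k+1}e^{C|y|+C\eta^2|y|^2}$ in absolute value. By Jensen's inequality, the denominator is at least $e^{-C(1+|y|)}$. The vector $\eta W_T$ is sub-Gaussian uniformly in $T\ge1$, so $n(T)=O(T^{-(k+1)})$. Letting $T\to\infty$ in (5) proves the first claim.

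For the second claim, the Poincaré inequality handles $k\le2$. For $k\ge3$, let $b=f-\Pi_kf$, $t_j=j/(\alpha(k+1))$, and $I_j=\langle Q_{t_j}b,Q_{t_j}f\rangle_{t_j}$. Then $I_0=\|b\|^2$ and $I_j\to0$. The difference $I_j-I_{j+1}$ is the expected covariance of $Q_{t_j}b$ and $Q_{t_j}f$ given $W_{t_{j+1}}$. By (1) and Lemma 2(a), it is at most $\|Q_{t_j}b\|_{t_j}\sqrt{t_1}\,\|\nabla f\|$. The first claim gives
$$\|Q_{t_j}b\|_{t_j}\le\Big(1+\frac j{k+1}\Big)^{-(k+1)/2}\|b\|\le(1+j/4)^{-2}\|b\|.$$
These factors sum to at most 5. ∎

### B.4 Lemma 4

**Lemma 4.** *If $0<t\le1/\beta$, then every $f\in L^2(\nu)$ satisfies*
$$\|Q_tf-\Pi_k^tQ_tf\|_t\le\big(\beta t+e^{-\alpha kt/16}\big)\|f\|.$$

*Proof.* We first show that every $b\in L^2(\nu_t)$ satisfies
$$\|P_{t/2}b\|_{t/2}\le\|Q_{t,3t/2}b\|_{3t/2}+\beta t\|b\|_t.\tag{6}$$
By density we may take $b\in C_c^\infty$. For $0\le a\le t/2$, abbreviate
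$$u=u_{t+a},\qquad v=v_{t-a},\qquad e=u-v,\qquad\mathcal E_\pm=\mathcal E_{t\pm a}.$$
At $a=0$ we have $e=0$. By (3), $\mathcal E_+\le\mathcal E_-\le e^{\beta t}\mathcal E_+$. The form $\mathcal D=\mathcal E_--\mathcal E_+$ is therefore positive semidefinite, with $\mathcal D\le2\beta t\,\mathcal E_+$ and $\mathcal D\le\beta t\,\mathcal E_-$. By (4) and Cauchy–Schwarz for $\mathcal D$,
$$\begin{aligned}\frac d{da}\|e\|_1^2&=-\mathcal E_+(u,e)+\mathcal E_-(v,e)=-\mathcal E_-(e)+\mathcal D(u,e)\\&\le-\mathcal E_-(e)+\sqrt2\,\beta t\sqrt{\mathcal E_+(u)\,\mathcal E_-(e)}\le\tfrac12(\beta t)^2\,\mathcal E_+(u).\end{aligned}$$
Also $\frac d{da}\|u\|_1^2=-\mathcal E_+(u)$, so $\int_0^{t/2}\mathcal E_+(u)\,da\le\|b\|_t^2$. Hence $\|e\|_1\le\beta t\|b\|_t$ at $a=t/2$. The triangle inequality gives (6).

Now suppose $\Pi_k^tb=0$. By (2), $\nabla^2V_t\succeq(\alpha/2)I$. Lemma 3 for $\nu_t$ then gives
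$$\|Q_{t,3t/2}b\|_{3t/2}\le(1+\alpha t/4)^{-k/2}\|b\|_t\le e^{-\alpha kt/16}\|b\|_t.$$
Combining this with (6),
$$\langle Q_tf,b\rangle_t=\langle Q_{t/2}f,P_{t/2}b\rangle_{t/2}\le\big(\beta t+e^{-\alpha kt/16}\big)\|f\|\|b\|_t.$$
Take $b=Q_tf-\Pi_k^tQ_tf$. ∎

### B.5 Lemma 5

**Lemma 5.** *Let $X$ have a log-concave density on $\mathbb R^r$, with $r\ge2$, and let $Y$ be a square-integrable vector with at most $r$ coordinates. Let $h$ be the least-squares fit of $Y$ by polynomials in $X$ of degree at most $k$, where $k\ge1$. Let $\hat h$ be the fit from $n$ independent samples. There is an absolute $C_0$ such that, if $n\ge r^{C_0k}$, then with probability at least $0.998$,*
$$\|\hat h-h\|_{L^2}\le r^{C_0k}\,n^{-1/4}\,\|Y-h(X)\|_{L^2}.$$

*Proof.* Take an orthonormal basis $\phi_1,\dots,\phi_J$ of these polynomials, where $J\le(r+1)^k$. Under a log-concave law, $\|\phi_j\|_{L^4}\le C^k$ for an absolute $C$ (Bourgain, 1991; Carbery and Wright, 2001). The empirical Gram matrix $\Gamma$ thus satisfies $\mathbb E\|\Gamma-I\|_{\mathrm F}^2\le J^2C^{4k}/n$. So $\|\Gamma-I\|_{\mathrm F}\le1/10$ with probability at least $0.999$.

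Let $e=Y-h(X)$. The coefficients of $\hat h-h$ are $\Gamma^{-1}$ applied to the sample means of the centered variables $\phi_je_l$. Hölder's inequality gives $\|\phi_je_l\|_{L^{4/3}}\le C^k\|e_l\|_{L^2}$. Independent centered variables satisfy $\mathbb E|\sum U_i|^{4/3}\le2\sum\mathbb E|U_i|^{4/3}$ (von Bahr and Esseen, 1965). Each sample mean therefore has expected absolute value at most $2n^{-1/4}C^k\|e_l\|_{L^2}$. Sum over $j$ and $l$, and apply Markov's inequality. ∎

### B.6 Full Proof

Here $C$ denotes constants that depend only on $\kappa$.

**Whitening.** The Gram matrix bound in Lemma 5, at degree one, gives $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $0.999$. Condition on such a first third, and use the algorithm's coordinates. Their covariance has spectrum in $[1/2,2]$, while the coordinates in (A2) have covariance with spectrum in $[1/\kappa,1]$. The linear map from the former to the latter thus has squared singular values in $[1/(2\kappa),2]$. We may therefore take $\alpha=1/(2\kappa)$ and $\beta=2\kappa$. With $\bar s=\mathbb E\nabla F$, we have
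$$\|\nabla F-\bar s\|^2\le2\sigma^2,\qquad\|q\|_\Sigma^2\le2|A^\top q|^2 .$$
The choice of $t$ gives $e^{-\alpha kt/16}=k^{-2}$, and $t\le1/\beta$ once $k\ge k_0$. Take $m=\mathbb E[p\mid z]$. Lemma 1 proves the first inequality of the theorem.

**Population regressions.** Since $\mathbb E[\xi\mid W]=0$, the first regression targets $G=\Pi_kF$. Let $b=F-G$ and $F_0(w)=F(w)-\langle\bar s,w\rangle$. Then $b=F_0-\Pi_kF_0$, so $\|b\|\le C\sigma$. For $j<j'\le2j+1$, Lemmas 2(c) and 3 give
$$\|\nabla(\Pi_{j'}-\Pi_j)F_0\|\le\sqrt{\beta j'}\,\|F_0-\Pi_jF_0\|\le C\sigma .$$
Telescoping over the degrees $0,1,2,4,\dots,k$ yields
$$\|\nabla G-\bar s\|+\|\nabla b\|\le C\sigma\log k.\tag{7}$$

By Lemma 2(a) for $Q_{t/2,t}$, followed by Lemma 3,
$$\|\nabla Q_tb\|_t\le\sqrt{2/t}\,\|Q_{t/2}b\|_{t/2}\le C\sigma t^{-1/2}e^{-\alpha kt/8}\le C\sigma/k.$$
Lemma 2(b) and (7) now give $\|Q_t\nabla b\|_t\le C\sigma t\log k$.

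Let $u=\Pi_k^tQ_t\nabla G$. Lemma 4 applied to $\nabla G-\bar s$ gives $\|u-Q_t\nabla G\|_t\le C\sigma t\log k$. Since $\nabla F=\nabla G+\nabla b$,
$$\|u-Q_t\nabla F\|_t\le C\sigma\,\frac{\log^2k}{k}.\tag{8}$$

**Sampling error.** The first regression has residual norm at most $C(1+B)\sigma$. With the stated sample size, Lemma 5 gives $\|\hat G-G\|\le\sigma/k^2$. Lemma 2(c) then gives $\|\nabla\hat G-\nabla G\|\le C\sigma/k$.

Given $\hat G$, the second regression targets $\Pi_k^tQ_t\nabla\hat G$, which is within $C\sigma/k$ of $u$. Its residual norm is at most $\|\nabla\hat G-\bar s\|\le C\sigma\log k$. Lemma 5 for the log-concave law $\nu_t$ gives $\|\hat u-u\|_t\le C\sigma/k$. The total failure probability is below $0.01$.

**Projection.** The set $A^\top\mathcal C$ is closed and convex, and it contains $A^\top m=Q_t\nabla F(z)$. Hence
$$|A^\top(\hat p-m)|\le|\hat u(z)-Q_t\nabla F(z)|.$$
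With (8) and the sampling bound, this proves the second inequality. Finally, both $\hat p$ and $m$ sum to one, so $\langle\hat p-m,x-x'\rangle\le R\|\hat p-m\|_\Sigma$ whenever $d(x,x')\le R$. Therefore
$$\operatorname{Reg}_R(\hat p,x)\le\operatorname{Reg}_\infty(m,x)+R\|\hat p-m\|_\Sigma,\tag{9}$$
which gives the last inequality. ∎

## C Proofs for Section 5

### C.1 Corollary 1

Work in the algorithm's coordinates, which changes the Hessian bound by a constant factor. Applying (1) to each coordinate of $\nabla F$ gives
$$\mathbb E|A^\top(p-m)|^2\le t\,\mathbb E\|\nabla^2F\|_{\mathrm F}^2\le C\varepsilon H^2\sigma^2 .$$
Combine this with the bound on $\hat p-m$ in Theorem 1. ∎

### C.2 Corollary 2

(a) The law of $w$ has full support, $F$ is continuous, and $\mathcal X$ is closed. So $\mathcal X$ contains $F(w')\mathbf 1+\mu-Aw'$ for every $w'$. Since $r=D-1$, Proposition 1 shows that training on $\hat p$ amounts to minimizing $\psi(w')=F(w')-\langle A^\top\hat p,w'\rangle$.

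The Poincaré inequality gives $\operatorname{Var}|w|\le\kappa$, so $|w|\le2\sqrt r$ with probability at least $1-\kappa/r$. By Markov's inequality, $\operatorname{Reg}_{\sqrt r}(\hat p,x)\le200\varepsilon\sigma\sqrt r$ with probability at least $0.99$. On both events, let $w^+$ minimize $\psi$ over the ball of radius $\sqrt r$ about $w$. Strong convexity gives
$$\frac{\lambda\sigma}{2\sqrt r}\,|w-w^+|^2\le\psi(w)-\psi(w^+)\le200\varepsilon\sigma\sqrt r .$$
Thus $|w-w^+|\le20\sqrt{\varepsilon r/\lambda}<\sqrt r$. So $w^+$ is interior to the ball, and is the unique global minimizer of $\psi$.

(b) The chosen target has exactly the law of a public profile, so (a) applies. Since $\theta^*\perp\mathbf 1$,
$$\langle\theta^*,x^+\rangle\le\langle\theta^*,\mu\rangle-|\zeta|+d(x,x^+).$$
Finally, $|\zeta|\ge0.99\sqrt r$ with probability at least $1-C/r$. ∎

### C.3 Proposition 2

In these coordinates we may take $\alpha=1/\kappa$ and $\beta=\kappa$. Let $f=F-G-\mathbb E(F-G)$. Integration by parts gives $|\mathbb E\nabla f|=|\mathbb E f\nabla V|\le\sqrt\beta\,\delta\sigma$. Together with the Poincaré inequality for $\nabla G$, this gives $\|\nabla f\|\le C(1+H)\sigma$. By (1) and Lemma 2,
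$$\big(\mathbb E|\nabla G(W)-Q_t\nabla F(W_t)|^2\big)^{1/2}\le\sqrt t\,H\sigma+\frac{\delta\sigma}{\sqrt t}+Ct(1+H)\sigma .$$
Take $t=\delta$, project onto $A^\top\mathcal C$, and apply Lemma 1 and (9). ∎

## D Lower Bound

Constants in this section are absolute. Taking $k_1$ large makes both $k$ and $r\ge k^2$ large. Let $\gamma=\mathcal N(0,I_r)$ and $\rho=\sqrt{r/k}$. Let $h$ be the smooth centered Gaussian field on $\mathbb R^r$ with
$$\mathbb E\,h(s)h(s')=e^{-|s-s'|^2/(2\rho^2)}=\mathbb E_\omega e^{i\langle\omega,s-s'\rangle},\qquad\omega\sim\mathcal N(0,\rho^{-2}I).$$
This representation gives
$$\mathbb E|\nabla h(s)|^2=k,\qquad\mathbb E|\nabla h(s)-\nabla h(s')|^2\le(r+2)\rho^{-4}|s-s'|^2.\tag{10}$$

Fix a smooth cutoff $0\le\chi\le1$ that equals one for $|s|\le5\sqrt r$ and zero for $|s|\ge10\sqrt r$, with $|\nabla\chi|\le C/\sqrt r$ and $\|\nabla^2\chi\|_{\rm op}\le C/r$. Put
$$g=\frac{a\rho^2}{\sqrt r}\,\chi h,\qquad a=\frac{c_1}{\sqrt{\log k}}\le1 .$$

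### D.1 Lemma 6

**Lemma 6.** *If $c_1$ is small enough, the event*
$$\mathcal G=\{\sup|\nabla g|\le\rho/20\ \text{ and }\ \sup\|\nabla^2g\|_{\rm op}\le1/2\}$$
*has probability at least $0.99$.*

*Proof.* For $j=0,1,2$, consider the process $(y,v)\mapsto\rho^j(\partial_v^jh)(\rho y)$ on $\{|y|\le10\sqrt k,\ |v|=1\}$. By the spectral representation, its variance is bounded, and its increments have standard deviation at most $C(|y-y'|+|v-v'|)$. Its covering number at scale $\delta$ is thus at most $(C\sqrt k/\delta)^{2r}$. By Dudley's entropy bound and Markov's inequality, with probability at least $0.99$,
$$\sup_{|s|\le10\sqrt r}\|\nabla^jh(s)\|_{\rm op}\le C\rho^{-j}\sqrt{r\log k},\qquad j=0,1,2.$$
Since $\rho\le\sqrt r$, the product rule gives $|\nabla g|\le Cc_1\rho$ and $\|\nabla^2g\|_{\rm op}\le Cc_1$. ∎

### D.2 Lemma 7

**Lemma 7.** *Suppose $(h,\nabla h)$ is revealed at no more than $(r+2)r^{k/10}$ adaptively chosen points. Let $\mathcal T$ be the transcript, including the learner's randomness, and define*
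$$v(s)^2=\frac{a^2\rho^4}{r}\operatorname{tr}\operatorname{Cov}(\nabla h(s)\mid\mathcal T).$$
*Then $v$ is $2a$-Lipschitz, and $\gamma\{v\ge0.9a\rho\}\ge0.98$.*

*Proof.* By successive conditioning, $h$ given $\mathcal T$ is Gaussian, with the covariance it would have if the queried points had been fixed in advance. Conditioning reduces covariances, so (10) shows that $v\le a\rho$ and that $v$ is $2a$-Lipschitz.

Treat the points as fixed. The conditional mean of $\partial_jh(\cdot)$ is a linear combination of its covariances with the revealed scalars. All these means lie in a subspace $U\subset L^2(\gamma)$ of dimension $\ell\le r(r+1)(r+2)r^{k/10}$. Let $\Pi_U$ be the projection onto $U$ and $f_\omega=e^{i\langle\omega,\cdot\rangle}$. Then
$$\int\operatorname{tr}\operatorname{Cov}(\nabla h\mid\mathcal T)\,d\gamma\ge\sum_j\mathbb E\operatorname{dist}(\partial_jh,U)^2=\mathbb E_\omega|\omega|^2\big(1-\|\Pi_Uf_\omega\|^2\big)\ge k\big(1-\sqrt{3\eta}\big),$$
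where $\eta=\mathbb E_\omega\|\Pi_Uf_\omega\|^2$. The last step uses Cauchy–Schwarz, $\|\Pi_Uf_\omega\|\le1$ and $\mathbb E|\omega|^4\le3k^2$.

The number $\eta$ is at most the sum of the $\ell$ largest eigenvalues of the covariance operator of $h$ on $L^2(\gamma)$. Its eigenvalues are $(1-\vartheta)^r\vartheta^{j_1+\dots+j_r}$ for integers $j_1,\dots,j_r\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1), where
$$\vartheta=\frac{b}{1/4+b+\sqrt{1/16+b/2}},\qquad b=\frac k{2r}.$$
In particular, $k/(2r)\le\vartheta\le k/r$.

These eigenvalues are the joint probabilities of $r$ independent geometric variables. The number of nonzero variables is binomial with mean at least $k/2$. By the Chernoff bound, the eigenvalues with $j_1+\dots+j_r<k/4$ sum to at most $e^{-k/16}$. Every other eigenvalue is at most $(k/r)^{k/4}\le r^{-k/8}$. Hence
$$\eta\le e^{-k/16}+\ell\,r^{-k/8}\le10^{-6}$$
for large $k_1$, and $\int v^2d\gamma\ge0.998\,a^2\rho^2$. Apply Markov's inequality to $a^2\rho^2-v^2\ge0$. ∎

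### D.3 Full Proof

**The instance.** Let the columns of $A$ be an orthonormal basis of $\mathbf 1^\perp$. Write mixtures as $q(s)=\mathbf 1/D+\tau As$, with $s$ ranging over a simplex $\Omega$. Choose $\tau>0$ so small that $\Omega$ contains the ball of radius $10\sqrt r$ about the origin. Let $\varphi(s)=|s|^2/2+g(s)$. On $\mathcal G$, define
$$F(w)=\tau\max_{s\in\Omega}\{\langle s,w\rangle-\varphi(s)\},\qquad\mathcal X=\{F(w)\mathbf 1-Aw:\ w\in\mathbb R^r\}.$$
Since $\varphi$ is $\frac12$-strongly convex, the maximizer $s(w)=\nabla F(w)/\tau$ is 2-Lipschitz. For $|w|\le2\sqrt r$ it is interior to $\Omega$, so
$$\nabla\varphi(s(w))=w,\qquad|s(w)-w|\le\rho/20.\tag{11}$$

The loss of model $w$ on mixture $q(s)$ is $F(w)-\tau\langle s,w\rangle$. Thus $w$ is optimal for $q(s(w))$. Let public models have $w\sim\gamma$, mixture $q(s(w))$, and an independent shift $\xi\sim\mathcal N(0,\tau^2)$. The Gaussian Poincaré inequality gives $\sigma\le2\tau\sqrt r$, and (11) gives $\sigma\ge\tau$ for large $r$. So (A1)–(A3) hold with $\kappa=B=1$.

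Write the learner's output as $q(\hat s)$, and let $e=\hat s-s(w)$. Since $\nabla F$ is $2\tau$-Lipschitz,
$$\operatorname{Reg}_{\sqrt r}(\hat p,x)\ge\tau\sup_{|y|\le\sqrt r}\{\langle e,y\rangle-|y|^2\}\ge\frac\tau4\min\{|e|^2,r\}.\tag{12}$$

**Simulating the learner.** A training run on $q(s)$ returns the minimizer $w=\nabla\varphi(s)$, whose mean loss is $\tau(\langle s,\nabla\varphi(s)\rangle-\varphi(s))$. This requires one query to $(h,\nabla h)$.

To simulate a public model, draw $w\sim\gamma$ and iterate $s\mapsto\operatorname{Proj}_\Omega(w-\nabla g(s))$, starting from $\operatorname{Proj}_\Omega w$. On $\mathcal G$, this map contracts by a factor $1/2$ and has fixed point $s(w)$, and the initial distance is at most $\rho/20$. So $r+1$ queries give $F(w)$ to within $C\tau2^{-r}\sqrt r\,(|w|+\sqrt r)$. After adding the shifts, the $n$ simulated observations are within total variation $Cnr2^{-r}\le0.01$ of the real ones.

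The simulation uses at most $n(r+2)$ queries. Its formulas make sense for every $h$, so we run it without conditioning on $\mathcal G$.

**Bounding the error.** The target $w$ is independent of $(h,\mathcal T)$. By Lemma 7, with probability at least $0.97$ we have $|w|\le2\sqrt r$ and $v(w)\ge0.9a\rho$. Condition on such a pair $(\mathcal T,w)$, which determines $\hat s$.

*Case 1: $|\hat s-w|>\rho/10$.* On $\mathcal G$, (11) gives $|e|\ge\rho/20$.

*Case 2: $|\hat s-w|\le\rho/10$.* Then $\chi=1$ near $\hat s$, and $v(\hat s)\ge0.7a\rho$. The vector $Y=\hat s+\nabla g(\hat s)-w$ is conditionally Gaussian with $\mathbb E|Y|^2\ge v(\hat s)^2$. Every Gaussian vector satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge0.35a\rho$ with conditional probability at least $3/16$. On $\mathcal G$, (11) gives $Y=\nabla\varphi(\hat s)-\nabla\varphi(s(w))$, so $|e|\ge\frac23|Y|$.

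Combining the cases and the simulation error, the probability that $\mathcal G$ holds and the real learner has $|e|\ge a\rho/20$ is at least
$$0.97\cdot\tfrac3{16}-0.01-0.01>\tfrac1{10}.$$
Some fixed realization of $h$ in $\mathcal G$ therefore gives $|e|\ge a\rho/20$ with probability at least $1/10$. On that event, (12) and $\tau\ge\sigma/(2\sqrt r)$ yield
$$\operatorname{Reg}_{\sqrt r}(\hat p,x)\ge\frac{\tau a^2\rho^2}{1600}\ge\frac{c\,\sigma\sqrt r}{k\log k}.\qquad∎$$
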